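\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newcommand{\MMS}{\mathrm{MMS}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hi}{\mathrm{Hi}}
\newcommand{\Lo}{\mathrm{Lo}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Top}{top}

\title{\bfseries Minimax Shares for Chores under Gross-Substitutes Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study minimax share ($\MMS$) fairness for indivisible chores among $n$ agents with monotone gross-substitutes costs. This class of supermodular functions contains both additive and binary supermodular costs. Exact $\MMS$ allocations need not exist, and the usual remedies are to scale the shares, to discard a few chores, or to compute the shares with $d<n$ bundles. We determine the power of each remedy for every $n$. The best multiplicative guarantee is exactly $n$, and it is exactly $n/(k+1)$ when $k\le n-1$ chores may be discarded. A complete $1$-out-of-$d$ $\MMS$ allocation is guaranteed to exist if and only if $d\le\lceil n/2\rceil$.

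Our main result is that these losses vanish when two of the remedies are combined. For every $\varepsilon\in(0,1)$, all sufficiently large $n$, and any number of chores, there is a complete, Pareto efficient allocation in which each agent's cost is at most $1+\varepsilon$ times her $1$-out-of-$\lfloor(1-\varepsilon)n\rfloor$ share. None of these guarantees extends to arbitrary supermodular costs. The positive results are existential, and we do not provide polynomial-time algorithms.
\end{abstract}

\section{Introduction}

A basic goal in fair division is to give every agent a bundle that she likes at least as much as one she could secure by dividing the items herself. For indivisible chores, this benchmark is the \emph{minimax share} ($\MMS$)~\cite{Bud}: the agent splits the chores into $n$ bundles and receives the costliest. Under additive costs, the benchmark cannot always be met, but it can be approached closely. A factor of $13/11$ is always achievable~\cite{HS}, and the achievable factor tends to one as the number of agents grows~\cite{LLTWZ}.

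Much less is known when the burden of a chore increases with the agent's other duties. Barman, Narayan, and Verma~\cite{BNV} treated supermodular costs whose marginals are zero or one. They proved that exact $\MMS$ allocations exist in this setting and can be chosen Pareto efficient. Their argument shows that the minimum social cost is at most the sum of the shares, and then hands out this cost one unit at a time. The second step relies on binary marginals. Hence, their work raises the question of what can be promised to each agent when chores interact and also differ in how burdensome they are.

We address this question for \emph{gross-substitutes} costs, i.e., costs whose negation satisfies the condition of Kelso and Crawford~\cite{KC}. If the wages of some chores rise, an agent with such a cost need not take up any other chore that she previously declined. The members of this class with binary marginals are precisely the binary supermodular costs. The class also contains all additive costs, as well as additive costs combined with a penalty for exceeding a personal matroid constraint. For example, a worker may have her own effort cost for each task and an overtime charge for each day on which she takes more than one task.

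\subsection{Our Results}

Let $\tau_i^d$ denote the share of agent $i$ when she splits the chores into $d$ bundles, so that $\tau_i^n$ is her minimax share. Unless stated otherwise, the results below concern monotone gross-substitutes costs and any number of chores.

We first settle the standard relaxations of $\MMS$. For $0\le k\le n-1$, one can allocate all but $k$ chores so that each agent $i$ has cost at most $\frac{n}{k+1}\tau_i^n$. One can also allocate all the chores, Pareto efficiently, so that her cost is at most $\tau_i^{\lceil n/2\rceil}$ (Theorem~\ref{thm:exact}). Both statements are optimal for every $n$ and $k$ (Theorems~\ref{thm:lb-mult} and~\ref{thm:lb-ord}). In particular, scaling alone loses a factor of $n$ in cost, and the ordinal relaxation alone loses half of the bundles.

Our main result (Theorem~\ref{thm:main}) shows that an arbitrarily small amount of each suffices when they are used together. For every $\varepsilon\in(0,1)$ and all $n\ge n_0(\varepsilon)$, there is a complete, Pareto efficient allocation with
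\[
c_i(A_i)\le(1+\varepsilon)\,\tau_i^{\lfloor(1-\varepsilon)n\rfloor}\qquad\text{for every agent } i.
\]
The threshold $n_0(\varepsilon)$ is very large, but it depends on neither the costs nor the number of chores. By the lower bounds, neither occurrence of $\varepsilon$ can be removed from this statement. Under general supermodular costs, by contrast, no finite multiple of even $\tau_i^2$ can be guaranteed (Proposition~\ref{prop:supermodular}).

The positive results use a rounding theorem, proved topologically, that trades discarded chores against cost (Theorem~\ref{thm:round}). Used directly, it stops at $d=\lceil n/2\rceil$. To go further, we show that an agent's affordable bundles contain large product structures, within which she can choose freely. We then use supermodularity to repair the errors of a random choice of these structures, at a cost that is independent of the number of chores.

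\subsection{Additional Related Work}

\noindent\textbf{\textit{Additive costs.}} Hosseini et al.~\cite{HSS} establish $1$-out-of-$\lfloor 3n/4\rfloor$ $\MMS$ allocations of chores. For large $n$, Lin et al.~\cite{LLTWZ} obtain $(1+\varepsilon)$-$\MMS$ allocations of chores; see also Feige and Grinberg~\cite{FG} for instances with many agents. Theorem~\ref{thm:lb-mult} shows that this guarantee fails for gross substitutes, and Theorem~\ref{thm:main} provides a replacement.

\medskip
\noindent\textbf{\textit{Disposal and nonadditive costs.}} Barman et al.~\cite{BRS} show that discarding $m/e$ of the $m$ chores yields exact $\MMS$ under monotone costs. Under additive costs, $n-3$ disposals suffice for $n\ge4$~\cite{MW}; see~\cite{LWZ} for sublinear bounds. Akrami et al.~\cite{ABE} study the analogous duplication of goods. Li et al.~\cite{LiWZ} study $\MMS$ for submodular and subadditive costs.

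\medskip
\noindent\textbf{\textit{Techniques.}} For additive costs, the case $k=n-1$ of Theorem~\ref{thm:round} follows from the extreme-point argument of Lenstra et al.~\cite{LST}. Related rounding problems for matchings and matroid intersection with budgets are treated in~\cite{BBGS,CVZ,GZ}. Our use of the connectivity of matroid complexes follows the topological approach to Hall-type theorems~\cite{AH,AB}. Selecting welfare weights by a fixed point is also an established device; for chores, see Mahara~\cite{Mah}. One step of Lemma~\ref{lem:plan} adapts linear grouping from bin packing~\cite{FL}. Comparing a minimum social cost with the shares, and completing a partial allocation afterwards, follows~\cite{BNV}.

\medskip
\noindent\textbf{Organization of This Paper.} Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:round} proves the rounding theorem and derives the guarantees that hold for every $n$. Section~\ref{sec:main} proves the main result, and Section~\ref{sec:lower} gives the lower bounds. Two lemmas on exchanges are proved in Appendix~\ref{app}.

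\section{Notations and Preliminaries}\label{sec:prelim}

The agents are $[n]$ and the chores are $[m]$. We abbreviate $S\cup\{t\}$ and $S\setminus\{t\}$ to $S+t$ and $S-t$. For a vector $p$, write $p(S)=\sum_{t\in S}p_t$. Inequalities, minima ($\wedge$), and positive parts ($^+$) of vectors are coordinatewise, and a scalar in such an expression stands for a constant vector.

A \emph{partial allocation} is a tuple $(A_1,\dots,A_n)$ of disjoint sets of chores. It is \emph{complete} if the sets cover $[m]$. A complete allocation is \emph{Pareto efficient} if no other complete allocation lowers one agent's cost without raising another's.

\medskip
\noindent\textbf{Cost functions.} A function $c:2^{[m]}\to\R$ is \emph{$M^\natural$-convex} if, for all $X,Y$ and $t\in X\setminus Y$, either
\begin{align}
c(X-t)+c(Y+t)&\le c(X)+c(Y),\quad\text{or}\label{eq:move}\\
c(X-t+t')+c(Y+t-t')&\le c(X)+c(Y)\quad\text{for some }t'\in Y\setminus X.\label{eq:swap}
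\end{align}
This is equivalent to the gross-substitutes condition for $-c$~\cite{FY}. A \emph{gross-substitutes (GS) cost} is a monotone $M^\natural$-convex function with $c(\emptyset)=0$.

For $z\in[0,1]^m$, let $\bar c(z)$ be the minimum of $\Ex[c(R)]$ over random sets $R$ with $\Pr[t\in R]=z_t$ for all $t$. The function $\bar c$ is polyhedral and convex, and it is monotone when $c$ is. We use the following standard results; see \cite[Chapters 6--8]{Mur} and~\cite{MS}.

\begin{fact}\label{fact}
Let $c$ be $M^\natural$-convex.
\begin{itemize}
\item[(a)] The function $c$ is supermodular. If $|X|=|Y|$, then \eqref{eq:swap} holds for every $t\in X\setminus Y$. If $|X|>|Y|$, then \eqref{eq:move} holds for some $t\in X\setminus Y$.
\item[(b)] $M^\natural$-convexity is preserved by nonnegative scaling, adding constants or additive functions, restriction, contraction, direct sums, and passing to $S\mapsto\min_{Y\supseteq S}c(Y)$. The function $|S|-r(S)$ is $M^\natural$-convex for every matroid rank function $r$.
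\item[(c)] The function $\psi(p)=\max_S\,(p(S)-c(S))$ satisfies $\psi(p)+\psi(0)\ge\psi((p-\theta)^+)+\psi(p\wedge\theta)$ for every vector $p$ and scalar $\theta\ge0$.
\item[(d)] The function $\bar c$ belongs to the class of polyhedral $M^\natural$-convex functions. This class contains the separable polyhedral convex functions. It is closed under adding such functions and under infimal convolution, provided the result is proper. Its members are supermodular on $\R^m$.
\end{itemize}
\end{fact}

In particular, GS costs are superadditive. The next lemma says that a set can be inserted into a bundle by evicting at most as many chores. Its proof is in Appendix~\ref{app}.

\begin{lemma}\label{lem:insert}
For a GS cost $c$ and any sets $H$ and $A$, there is a set $Y$ with $H\subseteq Y\subseteq H\cup A$, $|A\setminus Y|\le|H|$, and $c(Y)\le c(H)+c(A)$.
\end{lemma}

\noindent\textbf{Fairness and efficiency.} The \emph{$1$-out-of-$d$ share} of agent $i$ is
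\[
\tau_i^d=\min_{(P^1,\dots,P^d)}\ \max_{j\in[d]}c_i(P^j),
\]
where the minimum ranges over partitions of $[m]$ into $d$ possibly empty bundles. It is nonincreasing in $d$. Every single chore costs agent $i$ at most $\tau_i^d$, and picking a uniformly random bundle shows that $\bar c_i(\frac1d\one)\le\tau_i^d$.

Every complete allocation is weakly dominated by a Pareto efficient one. Therefore, any upper bounds on the agents' costs that a complete allocation meets can also be met Pareto efficiently.

\medskip
\noindent\textbf{Topology.} A nonempty space is \emph{$q$-connected} if every continuous map into it from a sphere of dimension at most $q$ extends to the ball. Cones are $q$-connected for all $q$. The complex of independent sets of a rank-$r$ matroid is $(r-2)$-connected~\cite{Bjo}.

\section{Rounding Fractional Allocations}\label{sec:round}

This section shows how well a fractional allocation can be rounded when $k$ chores may be left out.

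\begin{theorem}\label{thm:round}
Let $c_1,\dots,c_n$ be GS costs, and let $z_1,\dots,z_n\in[0,1]^m$ satisfy $\sum_iz_i\ge1$. For every $k\in\{0,\dots,n-1\}$, there is a partial allocation that leaves at most $k$ chores unallocated and satisfies $c_i(A_i)\le\frac{n}{k+1}\,\bar c_i(z_i)$ for all $i$.
\end{theorem}

The cases $n=1$ and $m=0$ are trivial, so assume otherwise. By monotonicity, we may assume $\sum_iz_i=1$. There are finitely many partial allocations, so it suffices to prove the theorem with each $\bar c_i(z_i)$ replaced by an arbitrary larger number. After scaling, we therefore have $\bar c_i(z_i)\le1$ and seek costs of at most $\alpha=n/(k+1)$.

We identify a set $S\subseteq[n]\times[m]$ with the possibly overlapping bundles $S_i=\{t:(i,t)\in S\}$. Let $\Delta=\max_ic_i([m])$ and
\[
P=\{p\in\R^m_{\ge0}:p([m])=m^2(\Delta+1)\}.
\]
For prices $p\in P$, let $\Top(p)$ be the set of chores of maximum price. For a probability vector $w\in\R^n$, put
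\[
f_{w,p}(S)=\sum_{i\in[n]}\big(w_ic_i(S_i)-p(S_i)\big).
\]
Let $\mathcal B(w,p)$ be the family of minimizers of $f_{w,p}$ among the sets $S$ of size exactly $m$. The function $f_{w,p}$ is $M^\natural$-convex. By Fact~\ref{fact}(a), this family satisfies the basis exchange axiom, so it is the family of bases of a rank-$m$ matroid.

\begin{lemma}\label{lem:top}
Suppose that $S\in\mathcal B(w,p)$ and that every chore outside $\bigcup_iS_i$ lies in $\Top(p)$. Then $\sum_iw_ic_i(S_i)\le1$, and all the prices are positive.
\end{lemma}

\begin{proof}
Let $F(j)$ be the minimum of $f_{w,p}$ over sets of size $j$. Fact~\ref{fact}(a), applied to minimizers of sizes $j+1$ and $j-1$, shows that $F$ is convex. The random sets attaining the values $\bar c_i(z_i)$ have expected total size $m$ and expected total price $p([m])$. Hence, Jensen's inequality gives $f_{w,p}(S)=F(m)\le1-p([m])$.

Since $|S|=m$, the number of surplus copies of chores in $S$ equals the number of missing chores. The latter have maximum price, so $\sum_ip(S_i)\le p([m])$. The first assertion follows.

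Suppose that some price is zero. The maximum price is at least $m(\Delta+1)$, so two consecutive prices in sorted order differ by more than $\Delta$. Let $T\supseteq\Top(p)$ be the set of chores above this gap. Replacing a pair outside $[n]\times T$ with a pair inside it strictly lowers $f_{w,p}$. Thus either $S\subseteq[n]\times T$ or $S\supseteq[n]\times T$. In the first case, $S$ misses every chore outside $T$. In the second, $S$ repeats a chore and therefore misses one, which must lie outside $T$. Both cases contradict the hypothesis.
\end{proof}

The proof of the theorem varies the prices in $m-1$ dimensions and the weights in $k$ dimensions. Each discarded chore supplies one extra degree of connectivity, which pays for one dimension of weights.

\begin{proof}[Proof of Theorem~\ref{thm:round}]
Write $|u|=\sum_iu_i$, and define
\[
\Omega=\{u\in\R^n_{\ge0}:|u|\le1,\ u\text{ has at most }k\text{ nonzero entries}\},\qquad w(u)=u+\frac{1-|u|}{n}\one.
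\]

\noindent\emph{Step 1: A continuous selection.} The space $\Omega\times P$ is a polytopal complex of dimension $m+k-1$. Subdivide it by the affine equations $f_{w(u),p}(S)=f_{w(u),p}(S')$ and $p_t=p_{t'}$. On the relative interior of each cell, $\mathcal B(w(u),p)$, $\Top(p)$, $\supp u$, and $\supp p$ are constant, and the equality $|u|=1$ holds either everywhere or nowhere. On passing to a face of the cell, the first two sets can only grow, the supports can only shrink, and the equality $|u|=1$ is preserved. Call a cell \emph{outer} if some price vanishes on it.

Introduce a dummy agent $0$, who will hold the discarded chores. To a cell $Q$, with $(u,p)$ in its relative interior, associate a simplicial complex $K(Q)$ on $\{0,\dots,n\}\times[m]$. Its faces are the sets $I\cup(\{0\}\times D)$ such that
\begin{itemize}
\item $I$ is contained in a member of $\mathcal B(w(u),p)$, and
\item $D\subseteq\Top(p)$, where we also require $|D|\le k$ unless $Q$ is outer.
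\end{itemize}
This complex is either a cone or the independence complex of a matroid of rank $m+k$. Hence it is $(m+k-2)$-connected. It can only grow on passing to a face of $Q$.

A simplex of the barycentric subdivision corresponds to a chain of cells $Q_0\subset\dots\subset Q_s$. If $Q_s$ is outer, let its \emph{carrier} be the full simplex on $\{0\}\times\Top(p')$, with $p'$ taken from the relative interior of $Q_0$. Otherwise, let its carrier be $K(Q_0)$. Every carrier is $(m+k-2)$-connected, and the carrier of a simplex contains the carriers of its faces. Extending over the simplices in order of dimension, we obtain a continuous map $\varphi$ on $\Omega\times P$ that sends each simplex into its carrier. We view $\xi=\varphi(u,p)$ as a probability vector $(\xi_{i,t})$.

\medskip
\noindent\emph{Step 2: A fixed point.} For a probability vector $o\in\R^n$, let $o_{(k+1)}$ be its $(k+1)$st largest entry, and put $u(o)=(o-o_{(k+1)})^+\in\Omega$. With $\xi=\varphi(u(o),p)$, define
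\[
\ell_t=\sum_{i=0}^n\xi_{i,t}\quad(t\in[m]),\qquad a_i=\sum_{X:\,c_i(X)>\alpha}\ \prod_{t\in X}\xi_{i,t}\quad(i\in[n]).
\]
These quantities are continuous in $(o,p)$. Apply Brouwer's theorem to the map that sends $(o,p)$ to the Euclidean projection of $(o+a,\,p-\ell)$ onto the product of the probability simplex and $P$. At a fixed point, $o$ is supported on the maximizers of $a_i$, and $p$ is supported on the minimizers of $\ell_t$.

Let $Q_0\subset\dots\subset Q_s$ be the chain whose simplex contains $(u(o),p)$ in its relative interior. This point then lies in the relative interior of $Q_s$. Pick $(u',p')$ in the relative interior of $Q_0$.

\medskip
\noindent\emph{Step 3: At most $k$ chores are discarded.} Suppose that $p$ has a zero entry. Then $Q_s$ is outer, and $\supp\ell\subseteq\Top(p')\subseteq\supp p$. So $\min_t\ell_t=0$, which forces $\ell$ to vanish on $\supp p$ as well. This contradicts $\sum_t\ell_t=1$. Hence all the entries of $p$ are positive, and $\ell_t=1/m$ for every $t$.

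Consequently, the sets $A_i=\{t:\xi_{i,t}>0\}$, for $0\le i\le n$, cover $[m]$. Since $\xi$ lies in $K(Q_0)$, we have $A_0\subseteq\Top(p')$, and some $S\in\mathcal B(w(u'),p')$ satisfies $A_i\subseteq S_i$ for all $i\in[n]$. Lemma~\ref{lem:top} shows that $Q_0$ is not outer, so $|A_0|\le k$. With $w'=w(u')$, it also gives $\sum_iw'_ic_i(A_i)\le1$.

\medskip
\noindent\emph{Step 4: No cost exceeds $\alpha$.} Suppose that $O=\{i\in[n]:c_i(A_i)>\alpha\}$ is nonempty. The last inequality implies $w'(O)<(k+1)/n\le1$. By monotonicity, $a_i>0$ exactly when $i\in O$. Thus $\supp u'\subseteq\supp u(o)\subseteq\supp o\subseteq O$.

If $|O|\ge k+1$, then $w'(O)=|u'|+(1-|u'|)|O|/n\ge(k+1)/n$. If $|O|\le k$, then $u(o)=o$, so $|u'|=1$ and $w'(O)=1$. Both cases are contradictory. Removing repeated chores from $A_1,\dots,A_n$ now yields the required partial allocation.
\end{proof}

\begin{theorem}\label{thm:exact}
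Every instance with $n$ agents and GS costs admits
\begin{itemize}
\item[(i)] for each $k\in\{0,\dots,n-1\}$, a partial allocation with at most $k$ unallocated chores and $c_i(A_i)\le\frac{n}{k+1}\tau_i^n$ for all $i$;
\item[(ii)] a complete, Pareto efficient allocation with $c_i(A_i)\le\tau_i^{\lceil n/2\rceil}$ for all $i$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), apply Theorem~\ref{thm:round} with $z_i=\frac1n\one$. For (ii), let $d=\lceil n/2\rceil$, and apply it to the first $d$ agents with $z_i=\frac1d\one$ and $k=d-1$. Give the unallocated chores to distinct agents among the other $n-d\ge d-1$. Finally, pass to a Pareto efficient allocation that weakly dominates the result.
\end{proof}

\section{Nearly Exact Fair and Efficient Chore Allocation}\label{sec:main}

This section establishes the main result.

\begin{theorem}\label{thm:main}
For every $\varepsilon\in(0,1)$ there is an $n_0$ with the following property. Every instance with $n\ge n_0$ agents, GS costs, and any number of chores admits a complete, Pareto efficient allocation with $c_i(A_i)\le(1+\varepsilon)\,\tau_i^{\lfloor(1-\varepsilon)n\rfloor}$ for all $i$.
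\end{theorem}

We can afford to set aside a small fraction of the agents to take one chore each. However, rounding at no loss in cost may leave about $n$ chores, and we must make room for these elsewhere. Section~\ref{sec:plans} gives each agent a random \emph{plan} under which small changes to her bundle are cheap. Section~\ref{sec:frac} builds a fractional allocation that respects the plans. Section~\ref{sec:int} rounds it and then reinserts most of the leftover chores through a second application of Theorem~\ref{thm:round}.

\subsection{Boxes and Plans}\label{sec:plans}

Fix a GS cost $c$. A \emph{box of width $L$} consists of disjoint sets $X_1,\dots,X_h$ of at most $L$ chores each, where $h\ge0$. Write $W=\bigcup_lX_l$ and $b=\frac1L\one_W$. A \emph{selection} is a subset of $W$ with at most one chore from each $X_l$. Note that $b$ is the marginal vector of a random selection. We associate two GS costs with the box:
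\[
c^{\square}(S)=|S\setminus W|+\sum_l(|S\cap X_l|-1)^+,\qquad g(S)=c(S\cup W)-c(W)+3|S\cap W|.
\]
The \emph{box cost} $c^\square$ is binary supermodular and vanishes exactly on the selections. If the \emph{residual cost} $g(S')$ is less than $3$, then $S'$ avoids $W$, and supermodularity gives
\begin{equation}\label{eq:split}
c(S\cup S')\le c(S)+g(S')\qquad\text{for every selection }S.
\end{equation}

The following lemma, proved in Appendix~\ref{app}, extracts a box from any large family of affordable sets.

\begin{lemma}\label{lem:box}
For all $h,L\ge1$ there is an $N$ with the following property. Let $c$ be a GS cost, and let $\{t^j_1,\dots,t^j_h\}$, for $j\in[N]$, be disjoint $h$-element sets of cost at most $\alpha$. Then there are sets $X_l\subseteq\{t^j_l:j\in[N]\}$ of size $L$, for $l\in[h]$, all of whose selections cost at most $\alpha$.
\end{lemma}

\begin{definition}
Given parameters $d,C,\delta,\gamma$, a \emph{plan} consists of a box, a budget $\beta\in[0,1]$, and vectors $x,y\in[0,1]^m$ such that
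\begin{itemize}
\item[(P1)] every selection costs at most $1-\beta$;
\item[(P2)] $y\le C/d$ and $\bar g(y)\le\beta$;
\item[(P3)] $x=\frac1d\sum_{j\in[d]}\one_{R^j}$ for disjoint sets $R^j$ with $g(R^j)\le1$ and $g(H)\le\delta|H|$ for all $H\subseteq R^j$;
\item[(P4)] $b+y\le\gamma$ and $\|b+x-\frac1d\one\|_2^2\le\gamma$.
\end{itemize}
\end{definition}

The vector $y$ fits the agent's budget, but it may vary greatly between plans. The vector $x$ may exceed the budget, but it is nearly uniform and its small parts are cheap. We will use $x$ for repairs.

\begin{lemma}\label{lem:plan}
For every integer $M\ge1$ there is a $C\ge1$ such that, for all $\delta,\gamma\in(0,1)$ and all $d\ge d_0(M,\delta,\gamma)$, the following holds. If $[m]$ can be partitioned into $d$ bundles of cost at most $1$ under a GS cost $c$, then there is a finitely supported random plan with
\[
\Ex[b+x]\ge\frac{1-1/M}{d}\qquad\text{and}\qquad\Ex[b+y]\ge\frac{1-1/M}{d}.
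\]
\end{lemma}

\begin{proof}
Let $P^1,\dots,P^d$ be the partition, and put $\omega=1/(7M)$ and $C=13/\omega^2$. Given $\pi,\pi'\in\R^m_{\ge0}$ whose sum $\rho=\pi+\pi'$ satisfies $\rho([m])=d$, we construct a plan with
\begin{equation}\label{eq:goal}
\pi\cdot(b+y)+\pi'\cdot(b+x)\ge1-7\omega.
\end{equation}
For fixed $c$ and $d$, the constructed plans come from a finite set. The lemma then follows from the minimax theorem.

\medskip
\noindent\emph{Constructing $x$ from a box.} Apply Lemma~\ref{lem:insert} with $H=W$ and $A=P^j\setminus W$. After deleting at most $|W|$ chores from $P^j\setminus W$, we obtain a set $R^j$ with $g(R^j)\le1$. While some $t\in R^j$ has $g(R^j)-g(R^j-t)>\delta$, delete it as well. This happens at most $1/\delta$ times, and (P3) then holds by supermodularity. Since $b\ge0$ and $x\le1/d$,
\[
\Big\|b+x-\frac1d\one\Big\|_2^2\le\|b\|_2^2+\Big\|x-\frac1d\one\Big\|_2^2\le\frac hL+\frac{2|W|+1/\delta}{d}.
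\]
Each box below has $\max\{h,1\}/L\le\gamma/2$, and its size is bounded in terms of $M,\delta,\gamma$. Together with $y\le C/d$, this gives (P4) for large $d$.

\medskip
\noindent\emph{Concentrated prices.} Let $L_*=\lceil2/\gamma\rceil$, and let $Z$ consist of the $L_*$ chores with the largest $\rho_t$, or of all chores if $m<L_*$. If $\rho(Z)\ge L_*$, take the box $X_1=Z$ of width $L_*$, with $\beta=0$ and $y=0$. Single chores cost at most $1$, and $\rho\cdot b\ge1$ gives \eqref{eq:goal}. We may thus assume that $\rho(Z)<L_*\le\omega d$. In particular, $\rho_t<1$ outside $Z$.

\medskip
\noindent\emph{Separating the prices.} Put $\eta_0=1$ and
\[
h_s=\lceil2/\eta_s\rceil,\qquad L_s=\lceil2h_s/\gamma\rceil,\qquad\eta_{s+1}=\frac{\omega}{h_sL_s+1/\delta}<\eta_s.
\]
For some $s<7M$, the chores with $\eta_{s+1}<\rho_t\le\eta_s$ have total price at most $\omega d$ under $\rho$. Fix this $s$, and let
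\[
\Hi=\{t\notin Z:\rho_t>\eta_s\},\qquad\Lo=\{t:\rho_t\le\eta_{s+1}\}.
\]
Let $\sigma$ equal $\rho$ on $\Hi$, equal $\pi$ on $\Lo$, and vanish elsewhere. Then $\sigma\le1$. The number $\mu=\sigma([m])/d\le1$ satisfies $\mu+\pi'(\Lo)/d\ge1-2\omega$.

Our box will have width $L_s$, at most $h_s$ sets, and $W\subseteq\Hi$. Hence $\pi'\cdot x\ge\pi'(\Lo)/d-\omega$, by the choice of $\eta_{s+1}$. The vector $y$ will be supported on $\Lo$. To prove \eqref{eq:goal}, it is therefore enough to ensure
\begin{equation}\label{eq:goal2}
\sigma\cdot(b+y)\ge\mu-4\omega.
\end{equation}
If $\mu\le\omega$, the empty box with $\beta=0$ and $y=0$ does so. Assume that $\nu=\mu-\omega>0$.

\medskip
\noindent\emph{Constructing the box and $y$.} From each $P^j$, repeatedly cut off an inclusion-minimal subset $Q$ with $\sigma(Q)\ge\nu$, for as long as possible. Each piece $Q$ has $c(Q)\le1$ and $\sigma(Q)\le2$, and so $|Q\cap\Hi|\le h_s$. The remainders have total price below $\nu d$. Thus there are at least $\omega d/2$ pieces.

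By the pigeonhole principle, for some $a\ge0$, at least $\omega^2d/6$ pieces satisfy $\sigma(Q\cap\Hi)\in[a,a+\omega)$. Sort these pieces by $c(Q\cap\Hi)$. Split them into a cheaper half $\mathcal Q_1$ and a costlier half $\mathcal Q_2$; for large $d$, each has at least $d/C$ members. Set $\beta=1-\max_{Q\in\mathcal Q_1}c(Q\cap\Hi)$. By superadditivity, $c(Q\cap\Lo)\le\beta$ for every $Q\in\mathcal Q_2$.

For each $Q\in\mathcal Q_1$, list the chores of $Q\cap\Hi$ in any order. Classify the lists by their length and by the prices of their entries, rounded down to multiples of $\omega/h_s$. The number of classes is bounded independently of $d$. For large $d$, Lemma~\ref{lem:box} therefore applies to the largest class; if its lists are empty, use the empty box. We obtain a box of width $L_s$ that satisfies (P1) and $\sigma\cdot b\ge a-\omega$.

For each $Q\in\mathcal Q_2$, use Lemma~\ref{lem:insert} to delete at most $|W|$ chores from $Q\cap\Lo$, leaving a set of residual cost at most $\beta$. This loses price at most $\eta_{s+1}|W|\le\omega$. Let $y$ be the average of the indicator vectors of these disjoint sets. Then (P2) holds, and $\sigma\cdot y\ge\nu-a-2\omega$. Adding the bounds for $b$ and $y$ proves \eqref{eq:goal2}.
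\end{proof}

\subsection{A Fractional Allocation within the Budgets}\label{sec:frac}

We now fix the parameters for Theorem~\ref{thm:main}. Let
\[
d=\lfloor(1-\varepsilon)n\rfloor,\qquad M=\lceil16/\varepsilon\rceil,\qquad\kappa=\frac1{24M^3},\qquad\delta=\kappa\,2^{-8/\kappa}.
\]
Take $C$ from Lemma~\ref{lem:plan}. The parameter $\gamma$ will be small in terms of $M$ alone, and $n$ will be large in terms of all these constants.

If $\tau_i^d>0$, scale $c_i$ so that $\tau_i^d=1$. If $\tau_i^d=0$, scale $c_i$ so that all its positive values exceed $2$. It now suffices to find a complete allocation in which every cost is at most $1+2/M$.

Form disjoint groups $N_0,\dots,N_{M+5}$ of $\lceil(1+4/M)d/M\rceil$ agents each. We call the members of $N_0,\dots,N_{M+4}$ \emph{workers}, and those of $N_{M+5}$ \emph{reserves}. For large $d$, the groups contain between $d$ and $(1+14/M)d\le2d$ agents in total. Since $n\ge(1+16/M)d$, at least $2d/M$ \emph{spare} agents remain.

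Every worker and reserve $i$ independently draws a plan from Lemma~\ref{lem:plan}, whose components we index by $i$. For every group $N$,
\begin{equation}\label{eq:mean}
\Ex\sum_{i\in N}(b_i+x_i)\ge\frac1M+\frac1{M^2},\qquad\Ex\sum_{i\in N}(b_i+y_i)\ge\frac1M+\frac1{M^2}.
\end{equation}
Since $m$ is unrestricted, a union bound cannot show that the vectors $b_i+y_i$ cover all but a few chores. Instead, the next lemma lets the earlier groups repair the shortfall of each new group.

\begin{lemma}\label{lem:frac}
If $\gamma$ is small enough in terms of $M$, there are an outcome of the plans, a set $E$ containing all but at most $d/M$ chores, and vectors $z_i\in[0,1]^m$ for the workers, such that
\begin{itemize}
\item[(i)] $\sum_{i\in N}(b_i+x_i)\ge1/M$ on $E$ for every group $N$;
\item[(ii)] the sum of $b_i+z_i$ over the workers is at least $1$ on $E$;
\item[(iii)] $\bar g_i(z_i)\le\beta_i+1/M$ for every worker $i$.
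\end{itemize}
\end{lemma}

\begin{proof}
Call a chore \emph{$x$-short} for a group $N$ if its coordinate in $\sum_{i\in N}(b_i+x_i)$ is below $1/M$. Define \emph{$y$-short} in the same way. By (P4), the variances of the coordinates of $b_i+x_i$ sum to at most $\gamma$. Chebyshev's inequality and \eqref{eq:mean} thus bound the expected number of chores that are $x$-short for some group by $2dM^4\gamma$. Let $E$ consist of all the other chores, so that (i) holds.

Also by (P4), a coordinate of $\sum_{i\in N}(b_i+y_i)$ with mean $\mu$ has variance at most $\gamma\mu$. Hence a fixed chore is $y$-short for $N$ with probability at most $\gamma\mu/(\mu-1/M)^2\le2M^3\gamma$.

\medskip
\noindent\emph{The invariant.} Let $I_\ell=N_0\cup\dots\cup N_\ell$, and let $E_\ell$ be the set of chores that are $x$-short for none of these groups. Put $\lambda_0=0$ and $\lambda_{\ell+1}=(1-M^{-2})\lambda_\ell+1/M$, so that $\lambda_\ell\le\ell/M$. At stage $\ell$, we maintain vectors $z_i\in[0,C/d]^m$ for $i\in I_\ell$. They depend only on the plans of $I_\ell$ and satisfy
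\[
\sum_{i\in I_\ell}(b_i+z_i)\ge\lambda_\ell\quad\text{on }E_\ell.
\]
Their total excess cost is $D_\ell=\sum_{i\in I_\ell}(\bar g_i(z_i)-\beta_i)^+$. At stage $0$, take $z_i=0$, so $D_0=0$.

\medskip
\noindent\emph{The cost of a repair.} Fix stage $\ell\le M+3$. For $i\in I_\ell$, put $z_i'=(1-M^{-2})z_i$. Since $\bar g_i$ is monotone and polyhedral, it has a nonnegative subgradient $p_i$ at $z_i'$. The subgradient inequality at $z_i$ gives $p_i\cdot z_i'\le M^2\bar g_i(z_i)$. On the domain $[0,C/d]^m$, define
\[
e_i(v)=\bar g_i(v)-\bar g_i(z_i')+p_i\cdot(z_i'-v)^+.
\]
This function is nonnegative, again by the subgradient inequality. Moreover,
\begin{equation}\label{eq:inc}
e_i(z_i')=0,\qquad e_i(x_i)\le1+M^2\bar g_i(z_i),\qquad\bar g_i(v)\le\bar g_i(z_i)+e_i(v).
\end{equation}
For $B\subseteq E_\ell$, let
\[
\Gamma(B)=\min\Big\{\sum_{i\in I_\ell}e_i(v_i)\ :\ \sum_{i\in I_\ell}(b_i+v_i)\ge(1-M^{-2})\lambda_\ell+\frac1M\one_B\ \text{ on }E_\ell\Big\}.
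\]
The choice $v_i=z_i'$ shows that $\Gamma(\emptyset)=0$. The choice $v_i=x_i$ covers $E_\ell$ to level $(\ell+1)/M$, so it is feasible for every $B$. By \eqref{eq:inc},
\[
\Gamma(E_\ell)\le2d+M^2(2d+D_\ell)\le2M^2(2d+D_\ell).
\]

The function $v\mapsto\min\{\sum_ie_i(v_i):\sum_iv_i\ge v\}$ is the infimal convolution of the $e_i$ and the convex indicator of the nonpositive orthant. By Fact~\ref{fact}(d), it is supermodular. Hence $\Gamma$ is a monotone supermodular set function. Order $E_\ell$, and let $q_t\ge0$ be the marginal of $t$ under $\Gamma$ with respect to all its predecessors. Then $q(E_\ell)=\Gamma(E_\ell)$, and supermodularity yields $\Gamma(B)\le q(B)$ for every $B$.

\medskip
\noindent\emph{Adding a group.} Let $B$ consist of the chores in $E_\ell$ that are $y$-short for $N_{\ell+1}$. Replace the vectors $z_i$, for $i\in I_\ell$, with a minimizer for $\Gamma(B)$, and set $z_i=y_i$ for $i\in N_{\ell+1}$. This restores the invariant. By \eqref{eq:inc} and (P2), $D_{\ell+1}\le D_\ell+q(B)$.

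The plans of $N_{\ell+1}$ are independent of those of $I_\ell$, which determine $q$. So the conditional expectation of $q(B)$ is at most $2M^3\gamma\,\Gamma(E_\ell)$, and
\[
\Ex[2d+D_{\ell+1}]\le(1+4M^5\gamma)\,\Ex[2d+D_\ell].
\]
Recall that $C$ depends only on $M$. For small enough $\gamma$, we thus have $\Ex[D_{M+4}]\le d/(3CM^2)$ and $\Ex[m-|E|]\le d/(3M)$. By Markov's inequality, some outcome has both $D_{M+4}\le d/(CM^2)$ and $m-|E|\le d/M$.

In this outcome, at most $d/(CM)$ workers violate (iii). Reset their vectors to zero, which lowers the coverage of any chore by at most $1/M$. Since
\[
\lambda_{M+4}\ge(1+4/M)(1-2/M)\ge1+1/M,
\]
property (ii) holds afterwards.
\end{proof}

\subsection{Rounding and Reinsertion}\label{sec:int}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix the outcome given by Lemma~\ref{lem:frac}, and restrict all costs to $E$. Represent each worker and reserve $i$ by two \emph{proxies}: a box proxy with cost $c_i^\square$ and a residual proxy with cost $g_i$. There are between $2d$ and $4d$ proxies.

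\medskip
\noindent\emph{Step 1: The first rounding.} Apply Theorem~\ref{thm:round} to the workers' proxies, with the vectors $b_i$ and $z_i$ and with $k$ one less than the number of these proxies. Fewer than $4d$ chores of $E$ remain unallocated. Each of these box proxies receives a selection, and the residual proxy of worker $i$ receives a set $A_i$ with $g_i(A_i)\le\beta_i+1/M\le2$. The reserves' proxies hold empty sets.

\medskip
\noindent\emph{Step 2: Removing large marginals.} Imagine dismantling each $A_i$ by repeatedly removing a chore whose removal lowers $g_i$ the most, and record these decreases. They sum to at most $4d$ over all the workers. Let $J(\theta)$ count the recorded decreases that exceed $\theta$. Summing a geometric series gives
\[
\sum_{s=1}^{8/\kappa}\kappa2^{-s}J(\kappa2^{-s})\le8d.
\]
Hence some $\delta'\in[\delta,\kappa/2]$ satisfies $\delta'J(\delta')\le\kappa d$. Carry out each dismantling only until every possible decrease is at most $\delta'$, and keep the name $A_i$ for what remains. The set $U\subseteq E$ of unallocated chores now satisfies $\delta'|U|\le3\kappa d$.

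For the residual proxy of agent $i$, define the \emph{increment cost}
\[
\hat g_i(S)=\min_{S\subseteq Y\subseteq E}\big(g_i(Y)-g_i(A_i)+\delta'|A_i\setminus Y|\big).
\]
By monotonicity and supermodularity, $g_i(Y)\ge g_i(Y\cap A_i)\ge g_i(A_i)-\delta'|A_i\setminus Y|$. So $\hat g_i$ is nonnegative and vanishes on $A_i$. By Fact~\ref{fact}(b), it is a GS cost. Furthermore,
\begin{equation}\label{eq:hat}
g_i(S)\le g_i(A_i)+\hat g_i(S)\qquad\text{and}\qquad\hat g_i(S)\le g_i(S)+\delta'|S|,
\end{equation}
where the second inequality follows from Lemma~\ref{lem:insert}. The increment cost of a box proxy is defined to be $c_i^\square$ itself.

\medskip
\noindent\emph{Step 3: A fractional cover with small increments.} Index the proxies by $j$, and let $\hat c_j$ be their increment costs. Put $\chi_j=6\kappa M$ for residual proxies and $\chi_j=0$ for box proxies. We claim that there are vectors $v_j\in[0,1]^E$ with $\sum_jv_j\ge1$ and $\overline{\hat c_j}(v_j)\le\chi_j$ for all $j$.

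By linear programming duality, it suffices to show, for all weights $w\ge0$ and prices $p\ge0$, that
\begin{equation}\label{eq:dual}
\sum_j\big(\psi_j(p)+w_j\chi_j\big)\ge p(E),\qquad\text{where }\psi_j(p)=\max_{S\subseteq E}\big(p(S)-w_j\hat c_j(S)\big).
\end{equation}
Let $T$ consist of the $M|U|$ highest-priced chores, and let $\theta$ be the next highest price. If $|E|\le M|U|$, take $T=E$ and $\theta=0$ instead.

Associate a random set $H_j\subseteq T$ with each proxy $j$ of an agent $i$. For a box proxy, intersect $T$ with a random selection that has marginals $b_i$; its increment cost is zero. For a residual proxy, intersect $T$ with a uniformly random one of the $d$ sets in (P3). In this case, (P3) and \eqref{eq:hat} give
\[
\Ex[\hat c_j(H_j)]\le2\delta'\,\Ex|H_j|\le2\delta'|T|/d\le6\kappa M.
\]
Thus $\psi_j(p')+w_j\chi_j\ge\Ex[p'(H_j)]$ for every proxy $j$ and all prices $p'$. By Lemma~\ref{lem:frac}(i), the expected number of sets $H_j$ containing a given chore of $T$ is at least $1$ among the workers' proxies, and at least $1/M$ among the reserves' proxies.

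For a worker's proxy, Fact~\ref{fact}(c) and $\psi_j(0)=0$ imply $\psi_j(p)\ge\psi_j((p-\theta)^+)+\psi_j(p\wedge\theta)$. We bound the first term using $H_j$, noting that $(p-\theta)^+$ is supported on $T$. We bound the second using the proxy's current bundle, whose increment cost is zero. The workers' proxies therefore contribute at least
\[
(p-\theta)^+(E)+(p\wedge\theta)(E\setminus U)\ge p(E)-\theta|U|
\]
to the left side of \eqref{eq:dual}. The reserves' proxies contribute at least $p(T)/M\ge\theta|U|$. This proves \eqref{eq:dual} and the claim.

\medskip
\noindent\emph{Step 4: The second rounding.} Apply Theorem~\ref{thm:round} to all the proxies, with the increment costs, the vectors $v_j$, and $k=\lfloor d/M\rfloor$. The rounding factor is at most $4d/(k+1)\le4M$. So each box proxy receives a selection, and each residual proxy receives a set of increment cost at most $24\kappa M^2=1/M$. By \eqref{eq:hat}, this set has residual cost at most $\beta_i+2/M<3$.

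Give each worker and reserve the union of her proxies' new bundles. By \eqref{eq:split} and (P1), her cost is at most $(1-\beta_i)+\beta_i+2/M=1+2/M$. At most $2d/M$ chores remain, counting those outside $E$. Give them to distinct spare agents, each of whom incurs a cost of at most $1$. Any Pareto efficient allocation that weakly dominates the result proves the theorem.
\end{proof}

\section{Limits of the Relaxations}\label{sec:lower}

This section shows that both parts of Theorem~\ref{thm:exact} are optimal. In the first two constructions, each cost is an additive function plus a multiple of a binary supermodular function. Such a sum is a GS cost by Fact~\ref{fact}(b).

\begin{theorem}\label{thm:lb-mult}
For every $n$ and $k\in\{0,\dots,n-1\}$, there is an instance with GS costs and $\tau_i^n=k+1$ for all $i$, in which every partial allocation with at most $k$ unallocated chores gives some agent a cost of at least $n$.
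\end{theorem}

\begin{proof}
Let $s=k+1$. There is a set $Z$ of $s$ \emph{triggers}. In addition, for all $i,l\in[n]$, there is a group $G_{i,l}$ of $n$ chores, split into a set $H_{i,l}$ of size $s$ and a set $F_{i,l}$ of size $n-s$. Put $H_{i,0}=Z$ and $F_{i,n+1}=\emptyset$.

The \emph{blocks} of agent $i$ are the groups $G_{j,l}$ with $j\ne i$, together with the sets $H_{i,l-1}\cup F_{i,l}$ for $l\in[n+1]$. They partition the chores, and each has size at most $n$. Define
\[
c_i(S)=\sum_{l\in[n]}|S\cap H_{i,l}|+n\sum_{\text{blocks }B\text{ of }i}(|S\cap B|-1)^+.
\]
Agent $i$ can place the chores of each block in distinct bundles, sending $H_{i,l}$ to bundles $l,\dots,l+s-1$ modulo $n$. Every bundle then costs $s$. The first sum alone totals $ns$ over any partition, so $\tau_i^n=s$.

Suppose that at most $k$ chores are unallocated and that every cost is below $n$. Then no agent holds two chores from one of her blocks. If $r$ triggers are unallocated, then $s-r$ distinct agents hold triggers, while at most $s-r-1$ other chores are unallocated. Hence some agent $i$ holds a trigger and has all her groups $G_{i,1},\dots,G_{i,n}$ fully allocated.

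Each other agent holds at most one chore of $G_{i,l}$, so agent $i$ holds at least one. If she holds a chore of $H_{i,l-1}$, she holds none of $F_{i,l}$, and therefore one of $H_{i,l}$. By induction from her trigger, she holds a chore of each of $H_{i,1},\dots,H_{i,n}$. Her cost is at least $n$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:lb-ord}
For every $n$, there is an instance with GS costs in which, for every $d>\lceil n/2\rceil$, no complete allocation satisfies $c_i(A_i)\le\tau_i^d$ for all $i$.
\end{theorem}

\begin{proof}
It suffices to consider $d=\lceil n/2\rceil+1$, for which $d-1\le n\le2d-2$. There is a set $Z$ of $d-1$ chores. In addition, each set $J$ of $d-1$ agents has its own set $T_J$ of $d$ chores. With $m$ denoting the total number of chores, define
\[
c_i(S)=|S\cap Z|+\frac1m\sum_{J\ni i}|S\cap T_J|+2\sum_{J\not\ni i}(|S\cap T_J|-1)^+.
\]
Agent $i$ can put one chore of $Z$ in each of $d-1$ bundles, and all the sets $T_J$ with $i\in J$ in the last bundle. She can spread every other $T_J$ evenly at no cost. Hence $\tau_i^d\le1$.

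If every cost in a complete allocation is at most $1$, the chores of $Z$ go to a set $J$ of $d-1$ distinct agents. These agents can take no chore of $T_J$, and every other agent can take at most one. Thus $n-(d-1)\ge d$, a contradiction.
\end{proof}

Finally, supermodularity alone does not support any of our guarantees. The example is a variant of the cube constructions used for cooperative colorings~\cite{ABCHJ} and for XOS valuations~\cite{ABE}.

\begin{proposition}\label{prop:supermodular}
For all $n\ge1$ and $k\ge0$, there is an instance with monotone supermodular costs and $\tau_i^2=0$ for all $i$, in which every partial allocation with at most $k$ unallocated chores gives some agent a positive cost.
\end{proposition}

\begin{proof}
Place $k+1$ chores at each point of $\{0,1\}^n$. Let $c_i(S)$ count the pairs of chores in $S$ that differ in coordinate $i$. This function is monotone and supermodular, and splitting along coordinate $i$ shows that $\tau_i^2=0$. If all costs are zero, the bundle of each agent $i$ has a constant $i$th coordinate $a_i$, chosen arbitrarily if the bundle is empty. The $k+1$ chores at $(1-a_1,\dots,1-a_n)$ are then unallocated.
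\end{proof}

\noindent\textbf{Remark.} The proofs leave open whether the allocations of Theorems~\ref{thm:exact}(ii) and~\ref{thm:main} can be computed in polynomial time from value oracles. They also leave open the optimal dependence of $n_0$ on $\varepsilon$.

\begin{thebibliography}{99}\small
\bibitem{AB} R.~Aharoni and E.~Berger. The intersection of a matroid and a simplicial complex. \emph{Trans. Amer. Math. Soc.}, 2006.
\bibitem{ABCHJ} R.~Aharoni, E.~Berger, M.~Chudnovsky, F.~Havet, and Z.~Jiang. Cooperative colorings of trees and of bipartite graphs. \emph{Electron. J. Combin.}, 2020.
\bibitem{AH} R.~Aharoni and P.~Haxell. Hall's theorem for hypergraphs. \emph{J. Graph Theory}, 2000.
\bibitem{ABE} H.~Akrami, S.~Barman, A.~Eden, M.~Feldman, A.~Fiat, Y.~Gal-Tzur, S.~Rammohan, and A.~Sethia. Maximin-share fairness via resource augmentation. arXiv:2502.09377, 2026 version.
\bibitem{BNV} S.~Barman, V.~V.~Narayan, and P.~Verma. Fair chore division under binary supermodular costs. \emph{AAMAS}, 2023.
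\bibitem{BRS} S.~Barman, S.~Rammohan, and A.~Sethia. Exact maximin share fairness via adjusted supply. Preprint, 2025.
\bibitem{BBGS} A.~Berger, V.~Bonifaci, F.~Grandoni, and G.~Sch\"afer. Budgeted matching and budgeted matroid intersection via the gasoline puzzle. \emph{Math. Program.}, 2011.
\bibitem{Bjo} A.~Bj\"orner. Topological methods. In \emph{Handbook of Combinatorics}, 1995.
\bibitem{Bud} E.~Budish. The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes. \emph{J. Polit. Econ.}, 2011.
\bibitem{CVZ} C.~Chekuri, J.~Vondr\'ak, and R.~Zenklusen. Multi-budgeted matchings and matroid intersection via dependent rounding. \emph{SODA}, 2011.
\bibitem{Erd} P.~Erd\H{o}s. On extremal problems of graphs and generalized graphs. \emph{Israel J. Math.}, 1964.
\bibitem{FG} U.~Feige and V.~Grinberg. Approximate MMS allocations for large number of agents. arXiv:2611.33051, 2026.
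\bibitem{FL} W.~Fernandez de la Vega and G.~S.~Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. \emph{Combinatorica}, 1981.
\bibitem{FY} S.~Fujishige and Z.~Yang. A note on Kelso and Crawford's gross substitutes condition. \emph{Math. Oper. Res.}, 2003.
\bibitem{GZ} F.~Grandoni and R.~Zenklusen. Optimization with more than one budget. arXiv:1002.2147, 2010.
\bibitem{HSS} H.~Hosseini, A.~Searns, and E.~Segal-Halevi. Ordinal maximin share approximation for chores. \emph{AAMAS}, 2022.
\bibitem{HS} X.~Huang and E.~Segal-Halevi. A reduction from chores allocation to job scheduling. \emph{EC}, 2023.
\bibitem{KC} A.~S.~Kelso and V.~P.~Crawford. Job matching, coalition formation, and gross substitutes. \emph{Econometrica}, 1982.
\bibitem{LST} J.~K.~Lenstra, D.~B.~Shmoys, and \'E.~Tardos. Approximation algorithms for scheduling unrelated parallel machines. \emph{Math. Program.}, 1990.
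\bibitem{LiWZ} B.~Li, F.~Wang, and Y.~Zhou. Fair allocation of indivisible chores: Beyond additive costs. \emph{NeurIPS}, 2023.
\bibitem{LLTWZ} Z.~Lin, S.~Liu, B.~Tao, X.~Wu, and Y.~Zhang. $(1-\varepsilon)$-MMS allocations. arXiv:2611.33052, 2026.
\bibitem{LWZ} Z.~Lin, X.~Wu, and S.~Zhou. Best-of-many-worlds MMS allocation for chores with sublinear disposals. arXiv:2611.04884, 2026.
\bibitem{MW} S.~Ma and X.~Wu. MMS allocation for chores with item disposals. arXiv:2610.25320, 2026.
\bibitem{Mah} R.~Mahara. Existence of fair and efficient allocation of indivisible chores. \emph{SODA}, 2026.
\bibitem{Mur} K.~Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.
\bibitem{MS} K.~Murota and A.~Shioura. Simpler exchange axioms for M-concave functions on generalized polymatroids. \emph{Japan J. Indust. Appl. Math.}, 2018.
\end{thebibliography}

\appendix
\section{Missing Proofs from Sections~\ref{sec:prelim} and~\ref{sec:main}}\label{app}

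\begin{proof}[Proof of Lemma~\ref{lem:insert}]
Write $H=\{t_1,\dots,t_h\}$ and $H_l=\{t_1,\dots,t_l\}$. Starting from $Y_0=A$, we construct sets $Y_l$ with $H_l\subseteq Y_l\subseteq H_l\cup A$. Each step evicts at most one chore and ensures
\[
c(Y_l)\le c(Y_{l-1})+c(H_l)-c(H_{l-1}).
\]
If $t_l\in Y_{l-1}$, keep $Y_l=Y_{l-1}$. Otherwise, apply the exchange axiom to $X=H_l$, $Y=Y_{l-1}$, and $t=t_l$. In both \eqref{eq:move} and \eqref{eq:swap}, the first resulting set contains $H_{l-1}$ and so costs at least $c(H_{l-1})$. The second contains $H_l$, and we take it as $Y_l$. Summing the displayed inequalities shows that $Y_h$ has the required properties.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
We use a theorem of Erd\H{o}s~\cite{Erd}: for fixed $h$, $L$, and $\zeta>0$, and all large $v$, every $h$-uniform hypergraph with $v$ vertices and at least $\zeta v^h$ edges contains a complete $h$-partite subhypergraph with parts of size $L$.

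Let $K$ be large in terms of $h$ and $L$, and put $N=h^2K+1$. For each $l\in[h]$, choose disjoint $h$-element blocks $B_l^1,\dots,B_l^K$ from the pool $\{t_l^j:j\in[N]\}$. Choose them successively, taking each to be a cheapest $h$-element subset of what remains of the pool. The blocks contain $h^2K$ chores in all, so one of the given sets, say $\{t_1,\dots,t_h\}$, meets no block.

Fix $(r_1,\dots,r_h)\in[K]^h$, and start with $X=\{t_1,\dots,t_h\}$. For $l=1,\dots,h$ in turn, apply Fact~\ref{fact}(a) to the equal-sized sets $X$ and $B=B_l^{r_l}$. It gives a chore $t'\in B$ with
\[
c(X-t_l+t')+c(B+t_l-t')\le c(X)+c(B).
\]
The set $B+t_l-t'$ was available when $B$ was chosen, so it costs at least $c(B)$. Hence replacing $t_l$ with $t'$ does not increase the cost of $X$. After $h$ replacements, $X$ has one chore from each $B_l^{r_l}$ and costs at most $\alpha$.

Different tuples $(r_1,\dots,r_h)$ yield different sets. We thus obtain $K^h$ edges of an $h$-partite hypergraph on $h^2K$ vertices, whose $l$th part lies in the $l$th pool. For large $K$, Erd\H{o}s's theorem provides a complete $h$-partite subhypergraph with parts of size $L$. Each edge meets every pool once, so these parts lie in distinct pools and can be labeled $X_1,\dots,X_h$ accordingly. Every selection is contained in an edge, and so it costs at most $\alpha$.
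\end{proof}

\end{document}
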